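# On the singular values of a large auto-covariance matrix over all orderings of the sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $T+s$ random vectors in $\mathbb R^p$ whose entries are independent and standardised, with uniformly bounded moments of some order $q>4$. Each ordering $\pi$ of the vectors has an auto-covariance matrix at the fixed lag $s\ge1$; let $Y_\pi$ be this matrix multiplied by $\sqrt{T/p}$. For one fixed ordering, Wang and Yao proved that the singular values follow the quarter law when $p\to\infty$ and $p/T\to0$. We show that this law holds for all orderings at once if and only if $T\log T=o(p^2)$. If $T\log T/p^2\to\kappa\in(0,\infty)$, the set of singular value distributions of the $Y_\pi$ converges to an explicit level set of a free entropy functional. In that case the minimum over $\pi$ of the largest singular value converges to an explicit $r_\kappa<2$, and the maximum of the smallest singular value converges to $\sqrt{2\kappa}$. Under moments of order $q\in(2,4]$ only, the critical sample size for the simultaneous quarter law is $p^{3-4/q+o(1)}$ in the worst case. All limits are in probability.

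## 1. Introduction

Fix an integer $s\ge1$ and put $n=T+s$. Take random vectors $\varepsilon_t=(\varepsilon_{it})_{1\le i\le p}$, $1\le t\le n$, whose entries are real and independent, with mean zero and variance one. Their lag-$s$ auto-covariance matrix is
$$X_T=\frac1T\sum_{t=s+1}^{s+T}\varepsilon_t\varepsilon_{t-s}^\top .$$
The singular values of such matrices are used to count the factors of a high-dimensional time series (Lam and Yao, 2012), and pure noise is the reference case. For $p/T\to c>0$, their limiting distribution was found by Li, Pan and Yao (2015) and Wang and Yao (2016). Wang and Yao (2015) treated the *ultra-dimensional regime*
$$p\to\infty,\qquad p/T\to0. \tag{1.1}$$
Under bounded fourth moments, they showed that the singular value distribution of $\sqrt{T/p}\,X_T$ tends to the quarter law $\mu_0$, with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. Under moments of order $4+\nu$, they showed that the largest singular value tends to $2$. Wang, Aue and Paul (2017) study symmetrised auto-covariances of linear processes in the same regime.

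These results concern one fixed order of the observations. At lag zero there is nothing more to ask, because the sample covariance matrix ignores the order. At a positive lag, each permutation $\pi$ of $\{1,\dots,n\}$ has its own matrix
$$Y_\pi=\frac1{\sqrt{pT}}\sum_{t=s+1}^{s+T}\varepsilon_{\pi(t)}\varepsilon_{\pi(t-s)}^\top .$$
Is the quarter law a property of the sample, or of the order in which the sample is listed? Which spectra can be produced by reordering, and how far can the edge $2$ be lowered?

A count suggests the right scale. There are about $e^{T\log T}$ orderings, and a change in the spectral distribution of a Gaussian matrix has probability about $e^{-cp^2}$. We therefore suppose that
$$T\log T/p^2\to\kappa\in[0,\infty]. \tag{1.2}$$
The critical size $T\asymp p^2/\log p$ lies well inside the regime (1.1).

Our answers are as follows, for entries with bounded moments of some order $q>4$. In Section 2 we find the limit of the whole set of singular value distributions. It is the single point $\mu_0$ exactly when $\kappa=0$. We also show that the critical exponent changes below four moments. In Section 3 we find, for $\kappa>0$, the limits of the optimised extreme singular values.

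The existence statements come from Proposition 3.1. It says that the matrices $Y_\pi$ approach, in operator norm, any bounded set of Gaussian measure at least $e^{-\kappa'p^2}$ with $\kappa'<\kappa$. In this respect they behave like $n!$ independent Gaussian matrices, as in the random energy model of Derrida (1981), although they are built from only $pn$ variables. The proof does not give an efficient way to find the ordering.

The closest work that we know is on average-case matrix discrepancy, introduced by Kunisky and Zhang (2023). There one chooses signs to reduce the norm of a sum of independent Gaussian symmetric matrices. Maillard (2025) computed the first moment bound, which involves one half of the function (3.1) below. He proved existence of good signs under a stronger condition and showed, under a technical hypothesis, that the second moment method fails in part of the gap. Algorithms are studied by Chen and El Alaoui (2026) and Kızıldağ and Li (2026). In our problem the summands are dependent and have rank one, and we prove that the first moment bound is attained for every $\kappa>0$. The scale $p^2\asymp n\log n$ also appears in the recovery of a planted matching (Niu, Schramm and Xu, 2026).

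Several ideas in the proofs are borrowed. Grouping pairs of cycles by their intersection follows proofs of the spread lemma (Frankston et al., 2021; Mossel et al., 2022). Improving a small success probability by concentration goes back to Frieze (1990). Comparing smoothed maxima by Lindeberg's method follows Chatterjee (2005).

## 2. Limiting spectral distributions over all orderings

For a $p\times p$ matrix $A$, let $\sigma_1(A)\ge\dots\ge\sigma_p(A)$ be the singular values and $\mu_A$ their empirical distribution. The operator, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. We put
$$|A|_1=\|A\|_*/p,\qquad |A|_2=\|A\|_F/\sqrt p,$$
and write $\operatorname{dist}_2$ for distance in $|\cdot|_2$. If $d$ is the bounded Lipschitz metric, Mirsky's inequality gives
$$d(\mu_A,\mu_B)\le|A-B|_1\le|A-B|_2\le\|A-B\|.$$
Constants $C,c>0$ may depend on fixed parameters, and "w.h.p." means with probability tending to one.

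Let $G$ be a $p\times p$ matrix of independent $N(0,1/p)$ entries, and let $\gamma$ be its law. For a probability measure $\mu$ on $[0,\infty)$, define
$$I(\mu)=\frac12\iint\Big(\frac{x^2+y^2}2-\log|x^2-y^2|\Big)d\mu(x)\,d\mu(y)-\frac34,\qquad \mathcal K_\kappa=\{\mu:I(\mu)\le\kappa\}.$$
By Hiai and Petz (2000, Section 5.5), $\mu_G$ satisfies the large deviation principle in the weak topology, with speed $p^2$ and rate $I$. The function $I$ is convex, has compact level sets, and vanishes only at $\mu_0$.

We use the following condition.

$(M_q)$ The entries $\varepsilon_{it}$ are independent, $\mathbb E\varepsilon_{it}=0$, $\mathbb E\varepsilon_{it}^2=1$, and $\mathbb E|\varepsilon_{it}|^q$ is bounded uniformly in $i,t,p$.

**Theorem 2.1.** Assume $(M_q)$ for some $q>4$, together with (1.1) and (1.2).

(a) If $\kappa<\infty$, the Hausdorff distance in the metric $d$ between $\{\mu_{Y_\pi}\}_\pi$ and $\mathcal K_\kappa$ tends to zero in probability.

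(b) If $\kappa=\infty$, then $\min_\pi d(\mu_{Y_\pi},\mu)\to0$ in probability for every probability measure $\mu$ on $[0,\infty)$.

**Remark 2.1.** The map $x\mapsto\sqrt{x^2+a^2}$ increases $I$ by exactly $a^2/2$, so $\mathcal K_\kappa\ne\{\mu_0\}$ for $\kappa>0$. Passing to subsequences, we see that under (1.1) and $(M_q)$ with $q>4$, we have $\max_\pi d(\mu_{Y_\pi},\mu_0)\to0$ in probability if and only if $T\log T=o(p^2)$.

The number four in the moment assumption cannot be lowered.

**Theorem 2.2.** Fix $2<q\le4$ and $\delta>0$, and assume (1.1).

(a) If $(M_q)$ holds and $T\le p^{3-4/q-\delta}$, then $\max_\pi d(\mu_{Y_\pi},\mu_0)\to0$ in probability.

(b) There is a fixed law for i.i.d. entries satisfying $(M_q)$ with the following property. If $T\ge p^{3-4/q+\delta}$, one can choose $\pi$ from the data so that $\mu_{Y_\pi}([0,x])\to0$ in probability for every $x$.

Since $\mathcal K_\kappa$ is compact for finite $\kappa$, Theorem 2.1 follows from two assertions.

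**(I)** If $\kappa<\infty$, then $\max_\pi d(\mu_{Y_\pi},\mathcal K_\kappa)\to0$ in probability.

**(II)** For every $\mu\in\mathcal K_\kappa$, we have $\min_\pi d(\mu_{Y_\pi},\mu)\to0$ in probability.

### 2.1. Preliminary steps and directed graphs

An *edge set* will mean a set $J$ of directed edges on $\{1,\dots,n\}$, without loops, in which all in-degrees and out-degrees are at most one. There are at most $n^n$ edge sets. With $E=(\varepsilon_1,\dots,\varepsilon_n)$, put
$$S(J)=\sum_{(a,b)\in J}\varepsilon_b\varepsilon_a^\top=E\,\Pi_JE^\top,\qquad Y(J)=\frac{S(J)}{\sqrt{pn}} .$$
Here $\Pi_J$ is a partial permutation matrix with zero diagonal.

The edges $(\pi(t-s),\pi(t))$ form an edge set $J_\pi$, and $Y_\pi=\sqrt{n/T}\,Y(J_\pi)$. This set consists of $s$ disjoint paths whose lengths do not depend on $\pi$. Conversely, every directed Hamilton path becomes some $J_\pi$ after $s-1$ edges are deleted.

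The next three lemmas hold for any number $n\ge p$ of observations in the stated ranges. The first replaces sums over edges by independent Gaussian matrices.

**Lemma 2.1.** Let the entries be standard Gaussian and $n\ge12p$. Let $J_1,J_2,J_3$ be disjoint edge sets, possibly empty. Suppose that every edge joins an odd and an even vertex, and that their union never contains both $(a,b)$ and $(b,a)$.

(a) There are independent $G_1,G_2,G_3$ of law $\gamma$ such that, for $x\ge1$,
$$\mathbb P\Big(\sum_{k=1}^3\big|Y(J_k)-\sqrt{|J_k|/n}\,G_k\big|_1>Cx(p/n)^{1/4}\Big)\le2e^{-xp^2}.$$

(b) Suppose that $J_1$ is a Hamilton cycle and $\mathcal B$ is a Borel set of matrices of operator norm at most $L$. Then, for large $p$,
$$\mathbb P\big(\operatorname{dist}_2(Y(J_1),\mathcal B)\le C_L(p/n)^{1/4}\big)\ge\gamma(\mathcal B)/2 .$$

*Proof.* Let $X$ consist of the odd columns of $E$. Define matrices $W_k^\pm$ with rows indexed by the odd vertices. Row $a$ of $W_k^-$ is $\varepsilon_b^\top$ if $(b,a)\in J_k$, row $a$ of $W_k^+$ is $\varepsilon_b^\top$ if $(a,b)\in J_k$, and all other rows are zero. Then
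$$S(J_k)=XW_k^-+(XW_k^+)^\top .$$
Place the six blocks side by side to form $W$, which is independent of $X$. Let $n_k^\pm$ be the number of edges used in $W_k^\pm$, and let $D$ be block diagonal with blocks $(n_k^\pm)^{1/2}I_p$.

An even vertex occurs at most once in each block and at most once in each row of $W$. Hence $\mathbb EW^\top W=D^2$, and every entry of $W^\top W$ has variance at most $Cn$. Put $|W|=(W^\top W)^{1/2}$ and $\zeta=\||W|-D\|_F$. The inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for positive semidefinite matrices (Powers and Størmer, 1970) gives $\mathbb E\zeta^2\le Cp^{3/2}n^{1/2}$.

The map $W\mapsto|W|$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki and Yamagami, 1981). Gaussian concentration therefore yields
$$\mathbb P\big(\zeta>C\sqrt x\,p^{3/4}n^{1/4}\big)\le e^{-xp^2}. \tag{2.1}$$

Write $W=O|W|$, where $O$ has orthonormal columns and depends only on $W$. Then $\Gamma=XO$ is a standard Gaussian $p\times6p$ matrix independent of $W$. In terms of its blocks, define $G_k$ by
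$$\sqrt{p|J_k|}\,G_k=\sqrt{n_k^-}\,\Gamma_k^-+\sqrt{n_k^+}\,(\Gamma_k^+)^\top,$$
and take $G_k=\Gamma_k^-/\sqrt p$ if $J_k$ is empty. We have $\|XW-\Gamma D\|_*\le\|\Gamma\|_F\,\zeta$. Also $\|\Gamma\|_F\le C\sqrt x\,p$ outside an event of probability $e^{-xp^2}$. With (2.1), this proves (a).

For (b), use only the two blocks of $J_1$, for which $n_1^\pm=n/2$. The matrices $G_1$ and $G'=(\Gamma_1^--(\Gamma_1^+)^\top)/\sqrt{2p}$ are independent with law $\gamma$. So the events
$$G_1\in\mathcal B,\qquad\|G'\|\le3,\qquad\zeta\le Cp^{3/4}n^{1/4}$$
are independent, and the last two hold w.h.p. On their intersection $\|\Gamma\|\le C_L\sqrt p$, and we conclude from $\|XW-\Gamma D\|_F\le\|\Gamma\|\zeta$. ∎

The other two lemmas reduce general entries to Gaussian ones. They are proved in Appendices A and B. For large $K$, let $\tilde\varepsilon_{it}$ be $\varepsilon_{it}\mathbf 1\{|\varepsilon_{it}|\le K/4\}$ after centring and rescaling to variance one. Then $|\tilde\varepsilon_{it}|\le K$. Define $\tilde Y(J)$ from these entries.

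**Lemma 2.2.** Assume $(M_q)$. The maxima below are over all edge sets.

(a) If $q>4$, then $\mathbb E\max_J|Y(J)-\tilde Y(J)|_2\le CK^{-c}\big(1+\sqrt{n\log n}/p\big)$.

(b) If $2<q\le4$ and $n=O(p^{3-4/q-\delta})$ for some $\delta>0$, then $\mathbb E\max_J|Y(J)-\tilde Y(J)|_1\le CK^{-c}$ for large $p$.

For $K\ge1$, let $\mathcal C_K$ be the class of laws with mean zero, variance one and tails $\mathbb P(|\xi|>x)\le2e^{-x^2/(2K^2)}$. It is convex, and it contains $N(0,1)$ and the laws of the $\tilde\varepsilon_{it}$.

**Lemma 2.3.** Let $K=p^{o(1)}$, and let $\mathcal J$ be a nonempty deterministic family of edge sets. Consider either of the following functions of $E$.

(a) $\Phi=\max_{J\in\mathcal J}\int f\,d\mu_{Y(J)}$, where $f\in C_c^\infty(\mathbb R)$ is even and $n\le p^{2+o(1)}$.

(b) $\Phi=-w\min_{J\in\mathcal J}\operatorname{dist}_2(Y(J),\mathcal A)^2$, where $w=p^{o(1)}$ and $n=p^{2+o(1)}$. Here $\mathcal A$ is a nonempty set of at most $p^{Cp^2}$ matrices of operator norm at most $L$.

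Let $E$ and $E'$ have independent entries with laws in $\mathcal C_K$. Then $\mathbb Eg(\Phi(E))-\mathbb Eg(\Phi(E'))\to0$ for every bounded $g$ with three bounded continuous derivatives.

### 2.2. Proof of Assertion (I)

Let $f\in C_c^\infty(\mathbb R)$ be even, and put $m_f=\max_{\mu\in\mathcal K_\kappa}\int f\,d\mu$. We claim that for every $\delta>0$,
$$\max_\pi\int f\,d\mu_{Y_\pi}\le m_f+\delta\quad\text{w.h.p.} \tag{2.2}$$
Factors $\sqrt{n/T}$ may be ignored here, since $f(\rho x)\to f(x)$ uniformly as $\rho\to1$.

Suppose first that the entries are Gaussian. The closed set $\{\mu:\int f\,d\mu\ge m_f+\delta/2\}$ misses $\mathcal K_\kappa$, so the infimum of $I$ on it exceeds $\kappa$. After relabelling the vertices, $J_\pi$ lies in the path $1\to2\to\dots\to n$. Lemma 2.1(a) with $x=\kappa+1$ and the large deviation upper bound give
$$\mathbb P\Big(\int f\,d\mu_{Y_\pi}>m_f+\delta\Big)\le e^{-(\kappa+c)p^2}$$
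for large $p$. Since $n!\le e^{(\kappa+o(1))p^2}$, (2.2) follows. For general entries, apply Lemmas 2.3(a) and 2.2(a) with $K=\log p$.

Now regard all measures as points of the compact space of probability measures on $[0,\infty]$. Constants and the functions $f$ above span a dense subspace of $C[0,\infty]$. Since $\mathcal K_\kappa$ is compact and convex, each $\nu\notin\mathcal K_\kappa$ satisfies $\int f\,d\nu>m_f+\delta$ for some $f$ and $\delta>0$. Finitely many of these open conditions cover the complement of any open neighbourhood of $\mathcal K_\kappa$. Thus (2.2) implies (I). ∎

### 2.3. Proof of Assertion (II)

For $\kappa=0$, (II) follows from (I). For $\kappa>0$ we use Proposition 3.1, whose proof depends only on Section 2.1, and the following form of the large deviation lower bound.

**Lemma 2.4.** Let $\mu$ have a bounded density supported in $[a,b]\subset[0,\infty)$, and let $\delta>0$. Let $\mathcal A$ be the set of matrices $A$ with all singular values in $[a,b]$ and $d(\mu_A,\mu)<\delta$. Then $\liminf p^{-2}\log\gamma(\mathcal A)\ge-I(\mu)$.

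*Proof.* The unordered singular values of $G$ have density
$$\varphi_p(x)=Z_p^{-1}\prod_{i<j}|x_i^2-x_j^2|\;e^{-p\sum x_i^2/2},$$
with $p^{-2}\log Z_p\to-3/4$ (Hiai and Petz, 2000, Section 5.5). Under $\mu^{\otimes p}$, the law of large numbers for U-statistics gives $p^{-2}\log\varphi_p\to-I(\mu)$ in probability, and the empirical measure tends to $\mu$. The density of $\mu^{\otimes p}$ is at most $C^p$, so a change of measure proves the claim. ∎

We also need a smoothing step. Let $x$ have law $\mu$, let $U$ be independent and uniform on $[0,\delta^2]$, and let $\mu^\delta$ be the law of $\sqrt{x^2+U}$. If $\mu$ is supported in $[a,b]$, then $\mu^\delta$ has a bounded density supported in $[a,b+\delta]$. The shift identity in Remark 2.1, convexity and lower semicontinuity give
$$I(\mu^\delta)\le I(\mu)+\delta^2/2. \tag{2.3}$$

Let $0<\kappa<\infty$ and $\mu\in\mathcal K_\kappa$. Mixing $\mu$ with a little of $\mu_0$ makes $I<\kappa$. Conditioning on a long interval $[0,b]$ keeps this inequality, by dominated convergence, and so does smoothing. Hence $\mu$ is a weak limit of compactly supported measures with bounded density and $I<\kappa$. For $\kappa=\infty$ this is true of every $\mu$. Applying Lemma 2.4 and Proposition 3.1 to these approximations proves (II). ∎

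### 2.4. Proof of Theorem 2.2

In (a) we have $\kappa=0$. The proof of (I) applies with Lemma 2.2(b) in place of Lemma 2.2(a).

For (b), choose $\alpha>q$ with $3-4/\alpha<3-4/q+\delta$. Take symmetric entries of variance one with $\mathbb P(\varepsilon_{it}>x)=c_\alpha x^{-\alpha}$ for large $x$. Define $x_p\asymp p^{1/\alpha}$ by $\mathbb P(\varepsilon_{it}>x_p)=1/p$.

Give an observation type $+i$ or $-i$ if coordinate $i$ is its only coordinate of modulus greater than $x_p$, with that sign. Give it type $0$ otherwise. Each nonzero type has probability asymptotic to $e^{-2}/p$. By Chernoff's bound, w.h.p. all of them occur at least $n/(10p)$ times. List the observations type by type, breaking ties by index, and cut this Hamilton path to obtain $J_\pi$.

Given the types, the observations are independent, with conditional second moments $\mathbb E|\varepsilon_t|^2\le Cp$. The conditional mean $v_t$ is $\pm\bar xe_i$ for type $\pm i$ and zero for type $0$, where $\bar x=\alpha x_p/(\alpha-1)$.

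In $V=\sum_{(a,b)\in J_\pi}v_bv_a^\top$, the edges within types give a diagonal matrix with entries at least $cn\bar x^2/p$. The edges between types give a matrix of norm at most $2\bar x^2$. Hence
$$\sigma_p(V)/\sqrt{pT}\ge c\sqrt T\,p^{2/\alpha-3/2}\to\infty .$$
Expanding $\varepsilon_t=v_t+(\varepsilon_t-v_t)$ writes $S(J_\pi)-V$ as three sums, each with conditionally orthogonal terms. Its squared Frobenius norm thus has mean at most $Cnp^2$. Therefore $|Y_\pi-V/\sqrt{pT}|_2$ is bounded in probability, and Mirsky's inequality finishes the proof. ∎

## 3. Convergence of the optimised extreme singular values

Define
$$\Lambda(r)=\log\frac2r+\frac{r^2}4-\frac{r^4}{64}-\frac34,\qquad0<r\le2. \tag{3.1}$$
Since $\Lambda'(r)=-(4-r^2)^2/(16r)$, this function decreases strictly from $\infty$ to $0$. Let $r_\kappa$ solve $\Lambda(r_\kappa)=\kappa$, with $r_\infty=0$.

**Theorem 3.1.** Assume $(M_q)$ for some $q>4$, (1.1), and (1.2) with $\kappa\in(0,\infty]$. Then, in probability,
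$$\min_\pi\sigma_1(Y_\pi)\to r_\kappa,\qquad\max_\pi\sigma_p(Y_\pi)\to\sqrt{2\kappa}.$$

Theorem 2.1 is not enough for this, because weak convergence allows $o(p)$ outlying singular values. We need approximation in operator norm. The sets in the next statement need not be convex or orthogonally invariant.

**Proposition 3.1.** Keep the assumptions of Theorem 3.1 and fix $L$. Let $\mathcal A=\mathcal A_p$ be deterministic Borel sets of matrices of operator norm at most $L$, with
$$\liminf p^{-2}\log\gamma(\mathcal A)>-\kappa .$$
Then $\min_\pi\inf_{A\in\mathcal A}\|Y_\pi-A\|\to0$ in probability.

We first deduce the theorem.

*Proof of Theorem 3.1.* Let $\mu$ be supported in $[0,r]$, with $r\le2$. Symmetrise it, write $x=r\cos\phi$, and let $c_k$ be the mean of $\cos k\phi$. The classical expansion
$$\log|\cos\phi-\cos\psi|=-\log2-2\sum_{k\ge1}k^{-1}\cos k\phi\cos k\psi$$
gives
$$I(\mu)=\log\frac2r+2\sum_{k\ge1}\frac{c_k^2}k+\frac{r^2}4(1+c_2)-\frac34\ \ge\ \Lambda(r).$$
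Equality holds when $\phi$ has density $\pi^{-1}(1-\frac{r^2}4\cos2\phi)$ on $[0,\pi]$. This is the constrained problem also solved in Maillard (2025, Proposition 2.1).

If $r<r_\kappa$, the closed set of measures supported in $[0,r]$ misses the compact set $\mathcal K_\kappa$. By (I), $\min_\pi\sigma_1(Y_\pi)>r$ w.h.p. If $r_\kappa<r<2$, smooth the minimiser as in (2.3), keeping $I<\kappa$. Lemma 2.4 and Proposition 3.1 then give $\min_\pi\sigma_1(Y_\pi)\le r+2\delta$ w.h.p., for every small $\delta>0$.

By the shift identity in Remark 2.1, the minimum of $I$ over measures supported in $[a,\infty)$ is $a^2/2$. It is attained by the image of $\mu_0$ under $x\mapsto\sqrt{x^2+a^2}$. The same two arguments give the second limit. ∎

The proposition rests on two lemmas. The first uses most of the sample to approach $\mathcal A$ in Frobenius norm. The second uses the rest to cancel the error in operator norm.

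**Lemma 3.1.** Assume $(M_q)$ with $q>4$, and fix $L$ and $\theta\in(0,1)$. Let the number $n$ of observations be a multiple of $4$, with $p^2/\log^2p\le n\le p^2\log^5p$. Let $\mathcal A$ be a Borel set of matrices of operator norm at most $L$, with $\gamma(\mathcal A)\ge n^{-(1-\theta)n}$. Then w.h.p. some directed Hamilton cycle $H$ satisfies $\operatorname{dist}_2(Y(H),\mathcal A)<(\log p)^{-3}$.

**Lemma 3.2.** Take $4m$ observations satisfying $(M_q)$ with $q>4$. There is $c_0>0$, depending only on the moment bound, such that every deterministic $R$ with $\|R\|_F\le c_0m$ satisfies
$$\mathbb E\min_P\|S(P)-R\|\le C\big(\sqrt{mp\log p}+p\,m^{1/q}\log p\big).$$
The minimum is over directed Hamilton paths $P$ on these observations.

*Proof of Proposition 3.1.* Since $\kappa>0$, we have $T\ge cp^2/\log p$. Put $m=\lfloor T/\log^2p\rfloor$ and reserve the last $4m$ observations. Let $n'$ be the largest multiple of $4$ not exceeding $n-4m$, so that $n'\sim T$.

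Using only the first $n'$ observations, we choose a Hamilton cycle $H$ on them and $A\in\mathcal A$ such that $R=\sqrt{pn'}A-S(H)$ satisfies
$$\|R\|_F=O_{\mathbb P}\big(T(\log p)^{-5/2}\big)=o_{\mathbb P}(m). \tag{3.2}$$
If $T\le p^2\log^5p$, Lemma 3.1 applies for some fixed $\theta$ and gives $\|R\|_F\le p\sqrt T(\log p)^{-3}$ w.h.p. This implies (3.2), because $p\le C\sqrt{T\log p}$. If $T>p^2\log^5p$, take any fixed $H$ and $A$. Then $\mathbb E\|S(H)\|_F^2=n'p^2$, so $\|R\|_F=O_{\mathbb P}(p\sqrt T)$ and (3.2) holds again.

Apply Lemma 3.2 to the reserve, conditionally on the first $n'$ observations. Its bound is $o(\sqrt{pT})$, since $q>4$ and $T\ge cp^2/\log p$. We obtain a path $P$ with
$$\|S(H)+S(P)-\sqrt{pT}A\|=o_{\mathbb P}(\sqrt{pT}).$$

Open the cycle, attach the at most three unused observations and then $P$, and cut the resulting Hamilton path into some $J_\pi$. This changes a bounded number of terms, each of norm at most $\max_t|\varepsilon_t|^2$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E\big||\varepsilon_t|^2-p\big|^{q/2}\le Cp^{q/4}$. Hence
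$$\max_t|\varepsilon_t|^2=p+O_{\mathbb P}(\sqrt p\,T^{2/q})=o_{\mathbb P}(\sqrt{pT}),$$
and $\|Y_\pi-A\|\to0$ in probability. ∎

*Proof of Lemma 3.1.* In Steps 1 to 4 the entries are standard Gaussian. Put $\eta=p^{-1/5}$, and note that $(p/n)^{1/4}=p^{-1/4+o(1)}$.

**Step 1: a target whose measure is stable under enlargement.** Let $\mathcal A^{(k)}$ be the closed operator norm neighbourhood of $\mathcal A$ of radius $2k\sqrt\eta$. Since $-\log\gamma(\mathcal A)\le p^{2+o(1)}$, some integer $0\le k\le p^{1/20}$ satisfies
$$\gamma(\mathcal A^{(k+1)})\le\exp(p^{39/20+o(1)})\,\gamma(\mathcal A^{(k)}).$$
Put $\mathcal B=\mathcal A^{(k)}$. Its elements lie within $2p^{-1/20}$ of $\mathcal A$. Let $\mathcal B_l$ be the closed $|\cdot|_1$-neighbourhood of $\mathcal B$ of radius $l\eta$. We claim that
$$\beta:=\gamma(\mathcal B_4)\le\exp(p^{2-c})\,\gamma(\mathcal B). \tag{3.3}$$

Suppose $|R|_1\le4\eta$, and discard the singular values of $R$ below $\sqrt\eta$. The result $R'$ has rank at most $4\sqrt\eta\,p$ and $|R'|_1\le4\eta$. The set of matrices with these two properties has a $\sqrt\eta$-net in operator norm of size $\exp(C\sqrt\eta\,p^2\log p)$, obtained by discretising singular vectors and values. The translates $\mathcal A^{(k+1)}+R'$ by points of this net cover $\mathcal B_4$. The formula for the Gaussian density gives
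$$\gamma(\mathcal A^{(k+1)}+R')\le e^{p(L+1)\|R'\|_*}\gamma(\mathcal A^{(k+1)})\le e^{C\eta p^2}\gamma(\mathcal A^{(k+1)}).$$
This proves (3.3).

**Step 2: the cycles and the first moment.** Let $\mathcal H$ be the set of directed Hamilton cycles all of whose edges $(a,b)$ satisfy $b\equiv a+1\pmod4$. These edges join odd and even vertices, and none is the reverse of another.

Such a cycle consists of four bijections between residue classes of size $m=n/4$. Four independent uniform bijections form a single cycle with probability $1/m$. They contain $j$ given edges with probability at most $(e/m)^j$, because $m!/(m-i)!\ge(m/e)^i$. So the number of cycles in $\mathcal H$ containing $j$ given edges is at most
$$M_j=|\mathcal H|\,n\,(11/n)^j .$$

Let $\chi_H=\mathbf 1\{\operatorname{dist}_2(Y(H),\mathcal B)\le\eta\}$ and $N=\sum_{H\in\mathcal H}\chi_H$. By Lemma 2.1(b),
$$\mathbb EN\ge|\mathcal H|\,\gamma(\mathcal B)/2. \tag{3.4}$$

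**Step 3: the moment of order $1+\theta$.** For $J\subset H$, let $N_{H,J}$ be the sum of $\chi_{H'}$ over the cycles $H'\in\mathcal H$ with $H'\cap H=J$. Since $x\mapsto x^\theta$ is subadditive,
$$N^{1+\theta}\le\sum_{H\in\mathcal H}\sum_{J\subset H}\chi_HN_{H,J}^\theta. \tag{3.5}$$
Fix $H$ and $J$, with $|J|=j$. Put
$$\tau=e^{-n\log^2n},\qquad u_l(A)=\mathbb P\big(A+\sqrt{1-j/n}\,G\in\mathcal B_l\big),\qquad\psi=u_3(Y(J))+\tau .$$
The inequality $x^\theta\le y^\theta+y^{\theta-1}x$, valid for $x\ge0$ and $y>0$, gives
$$\chi_HN_{H,J}^\theta\le M_j^\theta\chi_H\psi^\theta+M_j^{\theta-1}\sum_{H':\,H'\cap H=J}\chi_H\chi_{H'}\psi^{\theta-1}. \tag{3.6}$$

For each $H'$ in this sum, apply Lemma 2.1(a) to $J_1=J$, $J_2=H\setminus J$ and $J_3=H'\setminus J$. For the first term of (3.6), take $J_3$ empty. Use $x=1+3n\log^2n/p^2=p^{o(1)}$, and write $B_k=\sqrt{|J_k|/n}\,G_k$. Outside an event of probability at most $\tau^2$, the total coupling error is at most $\eta$. In that case
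$$\chi_H\le\mathbf 1\{B_1+B_2\in\mathcal B_2\},\qquad\chi_{H'}\le\mathbf 1\{B_1+B_3\in\mathcal B_2\},$$
$$u_2(B_1)\le u_3(Y(J))\le u_4(B_1).$$
Given $B_1$, the two bounding indicators are independent, each with mean $u_2(B_1)$. Since $\tau\le\psi\le2$ always, we get
$$\mathbb E\chi_H\psi^\theta\le\mathbb E\big[u_2(B_1)(u_4(B_1)+\tau)^\theta\big]+2\tau^2,$$
$$\mathbb E\chi_H\chi_{H'}\psi^{\theta-1}\le\mathbb E\big[u_2(B_1)^2(u_2(B_1)+\tau)^{\theta-1}\big]+\tau^{1+\theta}.$$
Both right sides are at most $\mathbb Eu_4(B_1)^{1+\theta}+3\tau^\theta$.

For $0\le\rho\le1$, let $P_\rho h(A)=\mathbb Eh(\rho A+\sqrt{1-\rho^2}\,G)$. Gaussian hypercontractivity (Nelson, 1973) states that
$$\|P_\rho h\|_{L^{1+\theta}(\gamma)}\le\|h\|_{L^{1+\rho^2\theta}(\gamma)}.$$
Take $h=\mathbf 1_{\mathcal B_4}$ and $\rho^2=j/n$. Since $n^{-(1-\theta)n}\le\beta\le1$,
$$\mathbb Eu_4(B_1)^{1+\theta}\le\beta^{(1+\theta)/(1+\theta j/n)}\le\beta^{(1+\theta)(1-\theta j/n)}\le\beta^{1+\theta}n^{\theta(1-\theta^2)j}.$$
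Also $3\tau^\theta\le\beta^{1+\theta}$ for large $p$. The sum in (3.6) has at most $M_j$ terms, so (3.5) yields
$$\begin{aligned}\mathbb EN^{1+\theta}&\le4|\mathcal H|\beta^{1+\theta}\sum_{j=0}^n\binom njM_j^\theta\,n^{\theta(1-\theta^2)j}\\&\le4n(|\mathcal H|\beta)^{1+\theta}\big(1+11n^{-\theta^3}\big)^n.\end{aligned} \tag{3.7}$$

**Step 4: concentration.** By Hölder's inequality, $\mathbb P(N>0)^\theta\ge(\mathbb EN)^{1+\theta}/\mathbb EN^{1+\theta}$. With (3.3), (3.4) and (3.7), this gives
$$\mathbb P(N>0)\ge\exp(-p^{2-3c_1})$$
for some $c_1>0$. The Frobenius distance from $E$ to the set of data matrices with $N>0$ is $1$-Lipschitz. By Gaussian concentration, w.h.p. this set contains some $E'$ with $\|E-E'\|_F\le p^{1-c_1}=o(\sqrt n)$.

Then w.h.p. $\|E\|,\|E'\|\le3\sqrt n$. For every cycle $H$, the matrices $Y(H)$ computed from $E$ and from $E'$ therefore differ in $|\cdot|_2$ by at most
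$$\frac{6\sqrt n\,\|E-E'\|_F}{\sqrt p\,\sqrt{pn}}\le6p^{-c_1}.$$
Hence $\min_{H\in\mathcal H}\operatorname{dist}_2(Y(H),\mathcal A)\le p^{-c}$ w.h.p. for Gaussian entries.

**Step 5: general entries.** Replace $\mathcal A$ by a $p^{-1}$-net of it in $|\cdot|_2$ with at most $p^{Cp^2}$ points. Consider $\Phi$ from Lemma 2.3(b), with $\mathcal J=\mathcal H$ and $w=\log^8p$. By Step 4, $\Phi\to0$ in probability for Gaussian entries. By that lemma the same holds for the entries $\tilde\varepsilon_{it}$, when $K$ is any fixed positive power of $\log p$. Thus
$$\min_H\operatorname{dist}_2(\tilde Y(H),\mathcal A)=o_{\mathbb P}\big((\log p)^{-4}\big).$$
If the power is large enough, Lemma 2.2(a) gives $\max_H|Y(H)-\tilde Y(H)|_2=o_{\mathbb P}((\log p)^{-4})$. The lemma follows. ∎

*Proof of Lemma 3.2.* Divide the observations into $m$ consecutive blocks of four. We traverse a block $(x_1,x_2,x_3,x_4)$ either in this order or with $x_2$ and $x_3$ exchanged, and record the choice in block $k$ by a sign $\xi_k$. The edges between blocks do not depend on these choices. For the resulting path,
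$$S(P_\xi)=S_0+\sum_{k=1}^m\xi_kD_k .$$
Here $S_0$ is the average of $S$ over the two paths with constant signs, and
$$2D_k=x_2x_1^\top-x_3x_1^\top+x_4x_3^\top-x_4x_2^\top+(x_3x_2^\top-x_2x_3^\top)$$
in terms of the vectors of block $k$.

The five displayed terms involve different pairs of observations. Their inner products with a fixed matrix $U$ are thus orthogonal in $L^2$, and $\mathbb E\langle U,D_k\rangle^2\ge\|U\|_F^2$. Bounded fourth moments give $\mathbb E\langle U,D_k\rangle^4\le C\|U\|_F^4$. By Hölder's inequality, $\mathbb E|\langle U,D_k\rangle|\ge c_0\|U\|_F$.

As $\phi$ ranges over functions of block $k$ with $|\phi|\le1$, the matrices $\mathbb E[\phi D_k]$ form a compact convex set. Its support function is $U\mapsto\mathbb E|\langle U,D_k\rangle|$, so it contains the Frobenius ball of radius $c_0$. Choose $\phi_k$ with $\mathbb E[\phi_kD_k]=R/m$. Using independent extra randomness, choose signs $\xi_k$ with conditional means $\phi_k$. Then
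$$S(P_\xi)-R=S_0+\sum_k\big(\xi_kD_k-\mathbb E\xi_kD_k\big).$$

Splitting each of the two paths in $S_0$ into alternate edges, we write the right side as five sums of independent centred matrices. For any such sum of $p\times p$ matrices, Tropp (2016, Theorem I) gives
$$\mathbb E\Big\|\sum_kZ_k\Big\|\le C\sqrt{v\log p}+C\log p\,\big(\mathbb E\max_k\|Z_k\|^2\big)^{1/2},$$
where $v=\max\big(\|\sum\mathbb EZ_kZ_k^\top\|,\|\sum\mathbb EZ_k^\top Z_k\|\big)$. For two distinct observations $x,y$ we have $\mathbb E(xy^\top)(xy^\top)^\top=pI_p$ and $\mathbb E\|xy^\top\|^q\le Cp^q$. So in each of the five sums, $v\le Cmp$ and $(\mathbb E\max_k\|Z_k\|^2)^{1/2}\le Cpm^{1/q}$. ∎

## Appendix A. Truncation uniformly over all orderings

We prove Lemma 2.2. For $2<r<q$, the entries of $\Delta=E-\tilde E$ have $L^r$ norm at most $CK^{-(q-r)/r}$, and those of $E$ and $\tilde E$ have bounded $L^r$ norm. Moreover,
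$$\sqrt{pn}\,\big(Y(J)-\tilde Y(J)\big)=\Delta\Pi_JE^\top+\tilde E\,\Pi_J\Delta^\top .$$
The columns are independent and centred, and $\Pi_J$ has zero diagonal. The random partition proof of decoupling (Vershynin, 2018, Section 6.1) works in any norm. It allows us to make the two factors in each product independent, at the cost of a factor $4$ in the expected maximum. By Jensen's inequality we may also symmetrise their entries.

It is therefore enough to consider independent $p\times n$ matrices $X,Z$ with independent symmetric entries of $L^r$ norm at most one. We prove
$$\mathbb E\max_J\|X\Pi_JZ^\top\|_F\le C\sqrt n\,\big(p+\sqrt{n\log n}\big)\qquad\text{if }r>4, \tag{A.1}$$
$$\mathbb E\max_J\|X\Pi_JZ^\top\|_*\le Cp\sqrt{pn}\qquad\text{if }2<r<4,\ \ n\log n\le p^{3-4/r}. \tag{A.2}$$
Taking $r$ close to $q$ then gives both parts of the lemma.

For an integer $\ell\ge0$, split $X=X_0+\dots+X_{\ell+1}$ according to the modulus of the entries. The ranges are $[0,1]$, then $(2^{j-1},2^j]$ for $1\le j\le\ell$, and finally $(2^\ell,\infty)$. Split $Z$ in the same way. The entries of $X_j$ are centred, with variance at most $C2^{-j(r-2)}$.

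By Talagrand (1996), a convex $a$-Lipschitz function of independent variables bounded by $b$ is sub-Gaussian about its mean, with constant $Cab$. Apply this to $Z_k$, for $k\le\ell$, with $X_j$ fixed. The conditional mean of $\|X_j\Pi_JZ_k^\top\|_F^2$ is at most $p\|X_j\|_F^2$. The Lipschitz constant is $\|X_j\|$ for the Frobenius norm and $\|X_j\|_F$ for the nuclear norm. As there are at most $n^n$ edge sets,
$$\mathbb E\max_J\|X_j\Pi_JZ_k^\top\|_F\le C\,\mathbb E\|X_j\|\,\big(p+2^k\sqrt{n\log n}\big), \tag{A.3}$$
$$\mathbb E\max_J\|X_j\Pi_JZ_k^\top\|_*\le C\,\mathbb E\|X_j\|_F\,\big(p+2^k\sqrt{n\log n}\big). \tag{A.4}$$
We use these bounds for $k\le\min(j,\ell)$, and exchange $X$ and $Z$ when $j<k$. Only the pair $j=k=\ell+1$ needs separate treatment.

For (A.1), choose $2^\ell\le(n/p)^{1/4}<2^{\ell+1}$. For a $p\times n$ matrix with $p\le n$ and independent centred entries, of variances at most $v$ and fourth moments at most $u$, Latała (2005) bounds the expected norm by $C(\sqrt{nv}+(pnu)^{1/4})$. Since $(pn)^{1/4}\le2\sqrt n\,2^{-j}$ for $j\le\ell+1$,
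$$\mathbb E\|X_j\|\le C\big(\sqrt n\,2^{-j(r-2)/2}+(pn)^{1/4}2^{-j(r-4)/4}\big)\le C\sqrt n\,2^{-jr/4}.$$
As $r>4$, the bounds (A.3) sum to the right side of (A.1). The last pair contributes at most
$$\sqrt p\;\mathbb E\|X_{\ell+1}\|\,\mathbb E\|Z_{\ell+1}\|\le C\sqrt p\,n\,4^{-\ell}\le Cp\sqrt n .$$

For (A.2), choose $2^\ell\le p^{1/r}<2^{\ell+1}$. We have $\mathbb E\|X_j\|_F\le C\sqrt{pn}\,2^{-j(r-2)/2}$, so the bounds (A.4) sum to at most
$$C\sqrt{pn}\,\big(p+p^{2/r-1/2}\sqrt{n\log n}\big)\le Cp\sqrt{pn}.$$
The last pair contributes at most $\mathbb E\|X_{\ell+1}\|_F\,\mathbb E\|Z_{\ell+1}\|_F\le Cnp^{2/r}\le Cp\sqrt{pn}$. ∎

## Appendix B. Comparison with Gaussian entries

We prove Lemma 2.3.

### B.1. Smoothing and interpolation

In both cases $\Phi=\max_{\omega\in\Omega}F_\omega$. In (a), $\omega=J$ and $F_\omega=\int f\,d\mu_{Y(J)}$. In (b), $\omega=(J,A)$ and $F_\omega=-w|Y(J)-A|_2^2$. We can choose $\lambda=np^{o(1)}\ge1$ with $\log|\Omega|=o(\lambda)$. Then
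$$\Psi=\lambda^{-1}\log\sum_\omega e^{\lambda F_\omega}$$
is uniformly within $o(1)$ of $\Phi$, so it suffices to treat $h=g(\Psi)$.

Let $\langle\cdot\rangle$ denote the average over $\omega$ with weights proportional to $e^{\lambda F_\omega}$, and let $\partial_{it}$ be the derivative in $\varepsilon_{it}$. Differentiating three times and using the inequalities of Hölder and Young gives
$$|\partial_{it}^3h|\le C\big\langle\lambda^2|\partial_{it}F|^3+\lambda^{1/2}|\partial_{it}^2F|^{3/2}+|\partial_{it}^3F|\big\rangle. \tag{B.1}$$
We show below that, uniformly over arrays of independent entries with laws in $\mathcal C_K$,
$$\mathbb E\sum_{i,t}|\partial_{it}^3h|\le p^{-1/2+o(1)}. \tag{B.2}$$

Assume this for now. Put $a=1/(2K^2)$ and
$$Q=(1-a)\,N\Big(0,\frac1{2(1-a)}\Big)+a\,N(0,K^2).$$
This law belongs to $\mathcal C_K$, and its density is at least $cK^{-3}e^{-x^2/(2K^2)}$. Every law $P\in\mathcal C_K$ satisfies $\mathbb E(|\xi|-|x|)_+^2\le4K^2e^{-x^2/(2K^2)}$. Since $P$ and $Q$ share their first two moments, Taylor's formula with integral remainder gives, in one coordinate,
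$$\Big|\int h\,d(P-Q)\Big|\le CK^5\int|h'''|\,dQ .$$

Now give entry $(i,t)$ the law $(1-u)P_{it}+uQ$, where $P_{it}$ is its law in $E$. This mixture lies in $\mathcal C_K$ and dominates $uQ$. By (B.2),
$$\Big|\frac d{du}\mathbb E_uh\Big|\le u^{-1}p^{-1/2+o(1)}.$$
Integrate over $(pn)^{-2}\le u\le1$. On the remaining interval, the law of the array changes by at most $1/(pn)$ in total variation. Thus $\mathbb Eh(E)$ is within $o(1)$ of its value for i.i.d. entries of law $Q$. The same is true of $\mathbb Eh(E')$, which proves the lemma.

### B.2. Proof of (B.2)

Let $\rho_r=\sup_{|v|=1}\|E^\top v\|_{\ell^r}$ for $r\in\{3,\infty\}$. For a fixed unit vector $v$, the variables $|v^\top\varepsilon_t|$ are independent and stochastically dominated by $CK(1+|g_t|)$, with $g_t$ standard Gaussian. Gaussian concentration and a $\frac12$-net of the sphere with at most $5^p$ points give, for $x\ge0$,
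$$\mathbb P\big(\rho_r>CK(n^{1/r}\sqrt{\log n}+\sqrt p+x)\big)\le e^{-x^2}.$$
So in every fixed $L^m$, the norm of $\rho_3^3$ is at most $p^{2+o(1)}$ and that of $\rho_\infty$ is at most $p^{1/2+o(1)}$.

The matrix $Y=Y(J)$ is affine in each entry, with
$$\partial_{it}Y=(e_i\varepsilon_{t^-}^\top+\varepsilon_{t^+}e_i^\top)/\sqrt{pn}.$$
Here $t^-$ and $t^+$ are the predecessor and successor of $t$ in $J$, and missing terms are omitted. In both cases of the lemma,
$$\partial_{it}F=p^{-1}\operatorname{tr}(M^\top\partial_{it}Y),\qquad|\partial_{it}^kF|\le p^{-1+o(1)}\big(\rho_\infty/\sqrt{pn}\big)^k\quad(k=2,3), \tag{B.3}$$
for a matrix $M=M_\omega$ that does not depend on $(i,t)$.

In case (b) this is immediate, with $M=-2w(Y-A)$. In case (a), write $F=(2p)^{-1}\operatorname{tr}f(\mathbf Y)$ with $\mathbf Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. Then $M$ is the upper right block of $f'(\mathbf Y)$, so $\|M\|\le C$. Fourier inversion and Duhamel's formula bound the $k$-th derivative of $\operatorname{tr}f(\mathbf Y)$ by $C_f\|\partial_{it}\mathbf Y\|_*\|\partial_{it}\mathbf Y\|^{k-1}$. Since $\partial_{it}\mathbf Y$ has rank at most four, (B.3) follows.

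Let $m_i(M)^2$ be the sum of the squares of the entries of $M$ lying in row $i$ or column $i$. The maps $t\mapsto t^\pm$ are injective, so
$$\sum_t|\partial_{it}F|^3\le Cp^{-3}(pn)^{-3/2}\rho_3^3\,m_i(M)^3. \tag{B.4}$$
We claim that
$$\mathbb E\langle m_i(M)^6\rangle\le p^{o(1)}. \tag{B.5}$$

This is clear in case (a). In case (b), put $m_i=m_i(Y-A)$. Then $F_\omega=F_\omega^{(i)}-wm_i^2/p$, where $F_\omega^{(i)}$ does not involve row $i$ of $E$. Let $\langle\cdot\rangle^{(i)}$ be the average defined by $F^{(i)}$. An increasing and a decreasing function of $m_i$ are negatively correlated, so
$$\langle m_i^6\rangle=\frac{\langle m_i^6e^{-\lambda wm_i^2/p}\rangle^{(i)}}{\langle e^{-\lambda wm_i^2/p}\rangle^{(i)}}\le\langle m_i^6\rangle^{(i)} .$$
On the right we may integrate over row $i$ with $\omega$ and the other rows fixed.

For $j\ne i$, the conditional $L^6$ norms of $Y_{ij}$ and $Y_{ji}$ are at most $CK\big(\sum_t\varepsilon_{jt}^2/(pn)\big)^{1/2}$. Splitting $J$ into three matchings shows that $Y_{ii}$ has $L^6$ norm at most $CK^2/\sqrt p$. Also $m_i(A)\le2L$. By Minkowski's inequality, the conditional mean of $m_i^6$ is at most
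$$CK^{12}\Big(1+\frac1{pn}\sum_{j\ne i}\sum_t\varepsilon_{jt}^2\Big)^3,$$
uniformly in $\omega$. This proves (B.5).

Finally, insert (B.3)–(B.5) into (B.1) and use the Cauchy–Schwarz inequality. Since $\lambda=np^{o(1)}$ and $p\le n\le p^{2+o(1)}$,
$$\mathbb E\sum_{i,t}|\partial_{it}^3h|\le p^{o(1)}\big(n^{1/2}p^{-3/2}+p^{-1/2}+n^{-1/2}\big)\le p^{-1/2+o(1)} .$$
This is (B.2). ∎
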